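# Approximately matching polynomially many routing templates by dynamic routing, in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust network design problem $(h\text{-RND})$ asks for the cheapest capacities under which every demand of a given polytope is served by one of $h$ routing templates. The problem is non-convex, and its relaxation to dynamic routing is hard to approximate. We show that linear programming nevertheless finds a design between the two. For fixed $\varepsilon>0$ and polynomial $h$, we compute in quasi-polynomial time capacities that support all demands under dynamic routing and cost at most $1+\varepsilon$ times the optimum of $(h\text{-RND})$. The time is polynomial when $h$ and the number of arcs on a path are also bounded. Two lower bounds for directed networks accompany the algorithm. For polynomial $h$ and small $\varepsilon$, the Exponential Time Hypothesis excludes polynomial time. Moreover, if the output must be supported by polynomially many templates, it is NP-hard to come within a factor smaller than $10/9$ of the optimum of $(2\text{-RND})$.

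**Keywords:** robust optimization, oblivious routing, finite adaptability, linear programming hierarchies, approximation schemes.

## Introduction

Consider a directed network $G=(V,E)$ with $n$ nodes, $m$ arcs and unit capacity costs $c_e\ge 0$. A set $K$ of pairs $j=(s_j,t_j)$ is given, where $t_j\ne s_j$ is reachable from $s_j$. The demands range over a nonempty polytope $\mathcal D\subseteq\mathbb R_+^K$, described by rational linear inequalities, possibly with auxiliary variables. We write $N$ for the length of the input.

A *routing template* $y$ consists of a unit flow $(y_e^j)_{e\in E}\in[0,1]^E$ for each pair $j$. Let $Y$ be the polytope of templates. Under demand $d$, the template $y$ puts on arc $e$ the load
$$f_e(y,d)=\sum_{j\in K}d_jy^j_e .$$
We say that $y$ *serves* $d$ within the capacities $x$ if $f_e(y,d)\le x_e$ for all $e$. Define
$$
\begin{aligned}
X_h&=\{x\ge0:\ \text{there are } y^1,\dots,y^h\in Y \text{ such that each } d\in\mathcal D \text{ is served within } x \text{ by some } y^i\},\\
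X_{\rm dyn}&=\{x\ge0:\ \text{each } d\in\mathcal D\text{ is served within } x \text{ by some }y\in Y\}.
\end{aligned}
$$
Problem $(h\text{-RND})$ is
$$\mathrm{OPT}_h=\min\{c\cdot x: x\in X_h\}.$$

The case $h=1$ is *oblivious routing*, which has a compact linear formulation [3, 6]. Optimization over $X_{\rm dyn}$ is design with *dynamic routing*. It is easy when the vertices of $\mathcal D$ are listed. For inequality descriptions it is coNP-hard [11] and has no constant-factor approximation unless P = NP [2].

The intermediate problems were introduced by Scutellà [24], following Ben-Ameur's division of $\mathcal D$ by a hyperplane [5]. In [25], Scutellà proves NP-hardness for the variant of $(2\text{-RND})$ in which parts of the templates are prescribed and only the extreme demands are routed. That report also shows that the capacities feasible for two given templates may form a non-convex set, and it ends by asking for tractable approaches.

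The savings at stake are unbounded, as a network of Azar et al. [4] shows. Take $p$ hubs, each joined to a sink by an arc of cost 1. For every two hubs $i,i'$, add a source with free arcs to both and with demand $z_i+z_{i'}$, where $z$ ranges over the probability vectors. Every single template costs $\binom p2$. Now use one template per ordering of the hubs, sending each source to the later of its two hubs. Ordering by decreasing $z_i$ keeps all loads at most 2, so $p!$ templates cost at most $2p$.

Earlier tractable approaches restrict the form of the routing or the dimension of the instance. The former include the special cases in [5, 24] and affine routing [22]; see [21] for a comparison. The latter come from *finite adaptability* [7], of which $(h\text{-RND})$ is a case. There, polynomial algorithms are known when the number of policies and all dimensions are fixed [10], and for at most three policies when the constraint matrices are deterministic and the uncertainty set has boundedly many vertices [19]. We know of no earlier polynomial or quasi-polynomial method that produces a design of cost $(1+\varepsilon)\mathrm{OPT}_h$ on every instance, even for $h=2$.

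We study the following task:
$$\text{find } x\in X_{\rm dyn}\ \text{ with }\ c\cdot x\le(1+\varepsilon)\,\mathrm{OPT}_h. \tag{1}$$
A solution of (1) secures nearly all the savings of the best $h$ templates. Once the capacities are installed, each demand is routed by an ordinary multicommodity flow computation. The solution need not belong to $X_h$.

Our main result is that (1) is solved, for every network and every demand polytope, by one linear program of size
$$N^{\,\mathrm{poly}(\log h,\ 1/\varepsilon)\cdot\log L},$$
where $2\le L\le n$ bounds the number of arcs on a simple origin-destination path. The exponent is polylogarithmic in $h$. Hence, for fixed $\varepsilon$, the method competes in quasi-polynomial time with any polynomial number of templates.

The paper is arranged as follows. Section 1 derives linear inequalities from the condition that $h$ templates cover $\mathcal D$, and applies them to given capacities. Section 2 proves the main result. Section 3 shows, under standard complexity assumptions, that the output cannot be required to use few templates and that the time cannot be polynomial for polynomial $h$. Section 4 lists the remaining questions.

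## 1. Mixing templates when the capacities are given

We begin with capacities $x>0$ supported by templates $y^1,\dots,y^h$, where $h\ge 2$. Only a few properties of the relative loads $Z^i_e(d)=f_e(y^i,d)/x_e$ will matter. We therefore take any finite set $F$ and affine functions $Z_e^i:\mathcal D\to\mathbb R_+$, for $e\in F$ and $1\le i\le h$. Put $C^i(d)=\max_{e\in F}Z^i_e(d)$ and assume
$$\min_i C^i(d)\le 1\qquad\text{for all } d\in\mathcal D. \tag{2}$$
Each $C^i$ is convex. Since the $Z^i_e$ are affine and nonnegative, every convex combination of points $d^\omega\in\mathcal D$ also satisfies
$$C^i\Big(\sum_\omega\theta_\omega d^\omega\Big)\ge\max_\omega\,\theta_\omega C^i(d^\omega). \tag{3}$$

Let $\Delta$ be the set of probability vectors on $\{1,\dots,h\}$, and write $Z_e(\lambda,d)=\sum_i\lambda_iZ_e^i(d)$ for $\lambda\in\Delta$. Given an accuracy $0<\eta\le1$, set
$$\Gamma=1+\lceil\log_2h\rceil,\quad \delta=\frac\eta6,\quad W=\Big\lceil\frac{2\Gamma^2}{\delta}\Big\rceil,\quad k=\Big\lceil\frac{W\Gamma}{\delta^2}\Big\rceil,\quad r=\Big\lceil\frac k\delta\Big\rceil. \tag{4}$$
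Thus $W=O(\eta^{-1}\log^2h)$ and $r=O(\eta^{-4}\log^3h)$. Both $\sum_{l\le h}1/l$ and $\ln(h+1)$ are at most $\Gamma$.

A template may overload an arc by an arbitrary factor on demands that it does not serve. The first two lemmas remove this difficulty by mixing. The first adapts the greedy analysis of set covering [12].

**Lemma 1.1** *Let $1\le|I|\le h$, and let $a^\omega\in\mathbb R_+^I$ be finitely many vectors, some convex combination of which has all entries at least 1. There are weights $w_\omega\ge0$, of total at most $\Gamma^2$, such that every $i\in I$ satisfies $w_\omega a^\omega_i\ge1$ for some $\omega$.*

**Proof:** Start from $w=0$, and call $i$ covered once it satisfies the conclusion. Suppose that $u$ indices are uncovered. Some $a^\omega$ has sum at least $u$ on them. For some $l\le u$, the $l$-th largest of these entries is at least $u/(\Gamma l)$, since otherwise their sum would be less than $u$. Increase $w_\omega$ by
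$$\frac{\Gamma l}u\le\Gamma\Big(\frac1u+\dots+\frac1{u-l+1}\Big).$$
This covers at least $l$ further indices. Repeating until all are covered uses total weight at most $\Gamma\sum_{u\le h}1/u\le\Gamma^2$. ∎

**Lemma 1.2** *Assume (2). For every probability vector $q$ on $F$ there is $\lambda(q)\in\Delta$ such that, for all $d\in\mathcal D$,*
$$\sum_eq_eZ_e(\lambda(q),d)\le1+\delta\qquad\text{and}\qquad\sum_i\lambda_i(q)\,C^i(d)\le W .$$

**Proof:** Let $\Lambda$ be the compact convex set of those $\lambda\in\Delta$ for which $\sum_i\lambda_iC^i\le W$ throughout $\mathcal D$. Fix $d\in\mathcal D$ and put $I=\{i:C^i(d)\le1+\delta\}$, which is nonempty. We claim that some $\lambda\in\Lambda$ is supported on $I$.

Suppose not. By convexity, every $\lambda\in\Delta$ supported on $I$ has $\sum_i\lambda_iC^i(d^\omega)>W$ at some vertex $d^\omega$ of $\mathcal D$. The minimax theorem gives a distribution on the vertices under which every $C^i$ with $i\in I$ has mean at least $W$.

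Apply Lemma 1.1 to $a_i^\omega=C^i(d^\omega)/W$, and let $d'=\sum_\omega w_\omega d^\omega/\sum_\omega w_\omega$. By (3), $C^i(d')\ge W/\Gamma^2\ge2/\delta$ for all $i\in I$. Now consider
$$d''=\frac{d+\delta d'}{1+\delta}\in\mathcal D .$$
For $i\in I$, (3) gives $C^i(d'')\ge2/(1+\delta)>1$. For $i\notin I$, it gives $C^i(d'')\ge C^i(d)/(1+\delta)>1$. This contradicts (2) and proves the claim.

It follows that $\max_{d\in\mathcal D}\min_{\lambda\in\Lambda}\sum_eq_eZ_e(\lambda,d)\le1+\delta$. The function is affine in each argument, so a second use of the minimax theorem provides $\lambda(q)$. ∎

We next replace $q$ by a short sample. Small samples play a similar role in the computation of approximate equilibria [20]. For a sequence $U=(e_0,\dots,e_r)$, let $U_{-t}$ be the sequence obtained by deleting position $t$.

**Lemma 1.3** *Assume (2). There are vectors $\lambda^S\in\Delta$, indexed by $S\in F^r$, such that for all $d\in\mathcal D$,*
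$$Z_e(\lambda^S,d)\le W\qquad(e\in F,\ S\in F^r), \tag{5}$$
$$\frac1{r+1}\sum_{t=0}^rZ_{e_t}(\lambda^{U_{-t}},d)\le1+\eta\qquad(U=(e_0,\dots,e_r)\in F^{r+1}). \tag{6}$$

**Proof:** Write $q_T$ for the empirical distribution of a sequence $T$. Fix $d\in\mathcal D$ and a distribution $q$ on $F$, and let $T$ consist of $k$ independent draws from $q$. We first show that
$$\mathbb E_T\sum_eq_eZ_e(\lambda(q_T),d)\le1+4\delta. \tag{7}$$

Let $\mu_i$ and $\hat\mu_i$ be the means of $Z^i_e(d)$ under $q$ and $q_T$, respectively. Define
$$\Xi_i=\frac{\delta k}{C^i(d)}\Big(\frac{\mu_i}{1+\delta}-\hat\mu_i\Big),$$
with $\Xi_i=0$ if $C^i(d)=0$. For $v\in[0,1]$,
$$\exp(-\delta v)\le1-(1-\exp(-\delta))v\le1-\frac{\delta v}{1+\delta}.$$
Apply this to $v=Z_e^i(d)/C^i(d)$ for each draw. Independence gives $\mathbb E\exp(\Xi_i)\le1$. By Jensen's inequality, $\Xi=\max\{0,\Xi_1,\dots,\Xi_h\}$ has $\mathbb E\,\Xi\le\ln(h+1)\le\Gamma$.

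For every outcome $T$ and every $i$,
$$\frac{\mu_i}{1+\delta}\le\hat\mu_i+\frac{C^i(d)\,\Xi}{\delta k}.$$
Multiply by $\lambda_i(q_T)$, sum over $i$, and use both conclusions of Lemma 1.2. Taking expectations bounds the left side of (7) by
$$(1+\delta)\Big(1+\delta+\frac{W\Gamma}{\delta k}\Big)\le(1+\delta)(1+2\delta)\le1+4\delta .$$

Now let $\lambda^S$ be the mean of $\lambda(q_T)$ when $T$ consists of $k$ independent draws from $q_S$. Inequality (5) follows from Lemma 1.2.

To prove (6), form $T$ by drawing $k$ positions of $U$, uniformly and with replacement. Position $t$ is missed with probability at least $1-k/(r+1)\ge1-\delta$. Conditional on this event, $T$ consists of independent draws from $q_{U_{-t}}$. By nonnegativity,
$$(1-\delta)\,Z_{e_t}(\lambda^{U_{-t}},d)\le\mathbb E_T\,Z_{e_t}(\lambda(q_T),d).$$
Average over $t$ and apply (7) with $q=q_U$. The left side of (6) is then at most $(1+4\delta)/(1-\delta)\le1+6\delta=1+\eta$. ∎

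For given capacities $x>0$, inequalities (6) suggest the following model, in which the original templates no longer appear:
$$
\begin{aligned}
\min\quad&\alpha\\
&y^S\in Y&&S\in E^r,\\
&\frac1{r+1}\sum_{t=0}^r\frac{f_{e_t}(y^{U_{-t}},d)}{x_{e_t}}\le\alpha\quad&&U\in E^{r+1},\ d\in\mathcal D .
\end{aligned}\tag{8}
$$
For $r=0$ this is the usual model of minimum-congestion oblivious routing. As in [3], dualizing the maximization over $\mathcal D$ turns (8) into an explicit linear program, here of size $N^{O(r+1)}$.

**Theorem 1.1** *Let $x>0$, $h\ge2$ and $0<\eta\le1$. Take $r=O(\eta^{-4}\log^3h)$ from (4), and let $(\alpha,(y^S))$ be optimal for (8). Then*

*(i) every $d\in\mathcal D$ is served within $\alpha x$ by a convex combination of the $y^S$;*

*(ii) $\alpha\le(1+\eta)\inf\{\beta>0:\beta x\in X_h\}$.*

**Proof:** Fix $d$ and a distribution $q$ on $E$. Average the constraints over sequences $U$ drawn independently from $q$. As $e_t$ is independent of $U_{-t}$, the template $\bar y=\mathbb E_{S\sim q^r}\,y^S$ satisfies $\sum_eq_ef_e(\bar y,d)/x_e\le\alpha$. Such a mixture exists for every $q$, so the minimax theorem gives (i).

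For (ii), let $y^1,\dots,y^h$ support $\beta x$. Apply Lemma 1.3 to $Z^i_e(d)=f_e(y^i,d)/(\beta x_e)$. The templates $y^S=\sum_i\lambda_i^Sy^i$ are feasible for (8) with value $(1+\eta)\beta$. ∎

The mixture $\bar y$ is a polynomial in the dual weights $q$. Decision rules that depend on dual variables were used, in the affine case, by Bertsimas and de Ruiter [8].

## 2. A linear program for the design problem

Model (8) is not linear when $x$ is unknown. To see the obstacle, recall the metric inequalities, which follow from linear programming duality. A vector $x\ge0$ belongs to $X_{\rm dyn}$ exactly when
$$\ell\cdot x\ge\sum_{j\in K}d_j\operatorname{dist}_\ell(s_j,t_j)\qquad\text{for all }d\in\mathcal D,\ \ell\in\mathbb R_+^E. \tag{9}$$
Theorem 1.1 proves such inequalities by sampling arc $e$ with probability $\ell_ex_e/(\ell\cdot x)$. The denominator depends on the unknown capacities.

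We shall instead scale the right side of (9) to 1, and construct sampling probabilities that are polynomials. The first step is to shorten the lengths so that all paths of a pair have exactly the same length. This becomes possible when each arc is represented by several copies, called *slots*. The construction uses Savitch's recursive halving of paths [23]. The related use of monotone formulas to obtain nonnegative factorizations is due to Hrubeš [17].

**Lemma 2.1** *In time $N^{O(\log L)}$ one can construct a set of slots $b$, each associated with a pair $j(b)$ and an arc $e(b)$, and a nonempty polyhedron $\Pi$ whose variables include a coordinate $\pi_b\ge0$ for each slot, with the following properties.*

*(i) Every simple $s_j$–$t_j$ path $P$ is assigned a set $\mathcal B_j(P)$ of slots of pair $j$, consisting of one slot for each arc of $P$. For every choice of paths $(P_j)_{j\in K}$ and every $\pi\in\Pi$,*
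$$\sum_j\sum_{b\in\mathcal B_j(P_j)}\pi_b=1 .$$

*(ii) If $d,\ell\ge0$ and $\sum_jd_j\operatorname{dist}_\ell(s_j,t_j)=1$, then some $\pi\in\Pi$ satisfies $\pi_b\le d_{j(b)}\ell_{e(b)}$ for all $b$.*

**Proof:** Put $\kappa=\lceil\log_2L\rceil$. Call $(u,v,i)$ admissible if $v$ is reachable from $u$ using at most $2^i$ arcs. For each pair $j$, build a tree whose root is labelled $(s_j,t_j,\kappa)$. A node labelled $(u,v,i)$ with $i\ge1$ has two children, labelled $(u,w,i-1)$ and $(w,v,i-1)$, for every $w$ that makes both labels admissible. The trees have at most $2|K|(2n)^\kappa$ nodes in total. The slots are the leaves $(u,v,0)$ with $u\ne v$, and such a slot is associated with the arc $(u,v)$.

Give each node a nonnegative variable. The polyhedron $\Pi$ is defined by three requirements:

- the root variables sum to 1;
- for each internal node and each of its choices of $w$, the two corresponding children sum to their parent;
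- leaves with $u=v$ have value 0.

Extend a simple path to $2^\kappa$ steps by repeating its last node, and split it recursively at its midpoints. This selects one leaf per step. Let $\mathcal B_j(P)$ consist of the selected slots. Their variables sum to the root variable of $j$, which gives (i).

For (ii), give the root of $j$ the value $d_j\operatorname{dist}_\ell(s_j,t_j)$. Proceed downwards, keeping the value of each node $(u,v,i)$ at most $d_j\operatorname{dist}_\ell(u,v)$. For each $w$, the triangle inequality allows the parent's value to be split between the two children within their bounds. At the leaves these bounds give (ii) and the third requirement. Finally, applying (ii) to suitably scaled positive $d$ and $\ell$ shows that $\Pi\neq\emptyset$. ∎

Introduce one more variable $\sigma_b$ per slot. Let $Q$ be the nonempty polyhedron defined by
$$d\in\mathcal D,\qquad\pi\in\Pi,\qquad0\le\sigma_b\le d_{j(b)},\qquad\ell\ge0,$$
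with all auxiliary variables retained. Write its description as $g_1\ge0,\ g_2\ge0,\dots$, replacing each equation by two inequalities.

We use certificates of nonnegativity in the style of Handelman [16]. Let $\mathcal C_R$ be the cone of polynomials of the form
$$\sum_{|J|\le R}a_J\prod_{i\in J}g_i\ +\ \sum_b\psi_b\cdot(\pi_b-\ell_{e(b)}\sigma_b).$$
Here $J$ ranges over multisets, including the empty one, and $a_J\ge0$. The $\psi_b$ are arbitrary polynomials of degree at most $R-2$, and vanish if $R<2$.

These cones increase with $R$, and the product of a member of $\mathcal C_R$ and a member of $\mathcal C_{R'}$ lies in $\mathcal C_{R+R'}$. By Farkas' lemma, every affine function that is nonnegative on $Q$ belongs to $\mathcal C_1$.

Our model is
$$\min\{c\cdot x:x\in X(R)\},\qquad X(R)=\Big\{x\ge0:\ \sum_ex_e\ell_e-1\in\mathcal C_R\Big\}. \tag{10}$$
Equating coefficients makes (10) a linear program in $x$, the $a_J$ and the coefficients of the $\psi_b$. It can be written down and solved in time $N^{O(R\log L)}$.

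We can now state the main theorem.

**Theorem 2.1** *For $h\ge2$ and $0<\varepsilon\le1$ there is an explicit $R=O(\varepsilon^{-14}\log^7h)$ such that, on every instance,*
$$(1+\varepsilon)X_h\subseteq X(R)\subseteq X_{\rm dyn}.$$
*Consequently, task (1) can be solved deterministically in time $N^{O(R\log L)}$.*

**Proof:** First let $x\in X(R)$. It suffices to check (9) when its right side equals 1. Choose $\pi$ by Lemma 2.1(ii). Set $\sigma_b=\pi_b/\ell_{e(b)}$ if $\ell_{e(b)}>0$, and $\sigma_b=0$ otherwise. This gives a point of $Q$ at which $\pi_b=\ell_{e(b)}\sigma_b$ for all $b$. Every member of $\mathcal C_R$ is nonnegative there, so $\ell\cdot x\ge1$. Hence $x\in X_{\rm dyn}$.

For the other inclusion, set $B=\lceil2/\varepsilon\rceil+1$ and $\eta=B^{-2}$. Take $W$ and $r$ from (4), and put
$$\tau=BW,\qquad R=r\tau^2+\tau+1=O(\varepsilon^{-14}\log^7h).$$
Let $x\in X_h$. Since $X(R)$ is closed and $X_h$ is closed under increasing capacities, we may assume $x>0$. From now on $x$ is a fixed numerical vector, and $M=\sum_ex_e\ell_e$ is a linear polynomial. Write $p\preceq p'$ when $p'-p$ belongs to one of the cones $\mathcal C_i$. We keep track of the index as we go.

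*Step 1: the templates.* After removing cycles, regard each supporting template $y^i$ as a distribution on simple paths for each pair. Let $y^i_b$ be the probability that the path of pair $j(b)$ is assigned slot $b$.

Apply Lemma 1.3 with $F=E\cup\{\bot\}$, where $Z_e^i(d)=f_e(y^i,d)/x_e$ for $e\in E$ and $Z^i_\bot\equiv1$. For $S\in F^r$ put $y_b^S=\sum_i\lambda_i^Sy_b^i$. For $e\in E$ define the linear polynomials
$$Z_e^S=\frac1{x_e}\sum_{b:\,e(b)=e}y_b^S\,d_{j(b)},\qquad\rho_e^S=\frac1{Wx_e}\sum_{b:\,e(b)=e}y_b^S\,\sigma_b ,$$
and put $Z^S_\bot=1$. Thus $Z_e^S=Z_e(\lambda^S,d)$ for all $e\in F$. By (5), $0\le W\rho_e^S\le Z_e^S\le W$ on $Q$. Therefore
$$\rho_e^S,\qquad1-\rho_e^S,\qquad Z_e^S-W\rho_e^S\qquad\text{belong to }\mathcal C_1. \tag{11}$$
Averaging Lemma 2.1(i) gives $\sum_by_b^S\pi_b=1$ on $Q$. Substituting $\ell_{e(b)}\sigma_b$ for $\pi_b$, we obtain
$$\pm\Big(1-W\sum_{e\in E}x_e\ell_e\rho_e^S\Big)\in\mathcal C_2. \tag{12}$$

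*Step 2: polynomial probabilities.* A *history* is a sequence $H=(S_1,\dots,S_t)$ of members of $F^r$, with $0\le t\le\tau$. Write $H_i$ for its prefix of length $i$, and $HS$ for its extension by $S$. For $e\in E$ define
$$u_e^H=\prod_{i=1}^t(1-\rho_e^{S_i}),\qquad q_e^H=\frac{x_e\ell_e(1-u_e^H)}B,$$
and put
$$q_\bot^H=1-\sum_{e\in E}q_e^H,\qquad\Phi^H=\sum_{e\in E}x_e\ell_eu_e^H.$$
Informally, the templates in $H$ have made a fraction $1-u_e^H$ of the weight $x_e\ell_e$ available for sampling. The remaining weight is $\Phi^H$.

By (11) and the identity $1-u_e^H=\sum_{i\le t}\rho_e^{S_i}u_e^{H_{i-1}}$, both $u_e^H$ and $1-u_e^H$ belong to $\mathcal C_t$. Hence $q_e^H,\Phi^H\in\mathcal C_{t+1}$. The same identity gives
$$\tau q_\bot^H=(\tau-t)+\sum_{i=1}^t\Big(1-W\sum_{e\in E}x_e\ell_e\rho_e^{S_i}\Big)+W\sum_{i=1}^t\sum_{e\in E}x_e\ell_e\rho_e^{S_i}\big(1-u_e^{H_{i-1}}\big).$$
By (12), $q_\bot^H\in\mathcal C_{t+1}$ as well.

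For a sequence $S$ over $F$, let $q^H(S)$ be the product of the $q_e^H$ over its entries. Over all sequences of a fixed length, these products sum identically to 1.

*Step 3: one round.* Fix a history $H$ of length less than $\tau$. For each $S\in F^r$, (12) and (11) give
$$
\begin{aligned}
1&\preceq W\sum_{e\in E}x_e\ell_e\rho_e^S\\
&=B\sum_{e\in E}q_e^H\,W\rho_e^S+W(\Phi^H-\Phi^{HS})\\
&\preceq B\sum_{e\in E}q_e^HZ_e^S+W(\Phi^H-\Phi^{HS}).
\end{aligned}
$$
We have $B\sum_{e\in E}q_e^H=M-\Phi^H\preceq M$ and $Z_\bot^S=1$. It follows that
$$1-M\preceq B\sum_{e\in F}q_e^H(Z_e^S-1)+W(\Phi^H-\Phi^{HS}), \tag{13}$$
with the difference in $\mathcal C_{\tau+1}$.

Inserting $e$ into $S$ at any fixed position is a bijection from $F^r\times F$ to $F^{r+1}$. Averaging over the positions yields
$$\sum_{S\in F^r}q^H(S)\sum_{e\in F}q_e^H(Z_e^S-1)=\sum_{U\in F^{r+1}}q^H(U)\Big(\frac1{r+1}\sum_{i=0}^rZ_{e_i}^{U_{-i}}-1\Big)\preceq\eta .$$
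For the last relation, (6) shows that $\eta$ minus each bracket is affine and nonnegative on $Q$, and so belongs to $\mathcal C_1$.

Now multiply (13) by $q^H(S)$ and sum over $S$. Since $B\eta=1/B$,
$$1-\frac1B-M\preceq W\Big(\Phi^H-\sum_Sq^H(S)\,\Phi^{HS}\Big), \tag{14}$$
with the difference in $\mathcal C_{(r+1)\tau+1}$.

*Step 4: summing the rounds.* Define $p(\emptyset)=1$ and $p(HS)=p(H)\,q^H(S)$. For histories of length $t$, the polynomials $p(H)$ belong to $\mathcal C_{r\tau t}$ and sum identically to 1.

Multiply (14) by $p(H)$ and add over all histories of length less than $\tau$. The right sides telescope, and $\Phi^\emptyset=M$. Therefore
$$\tau\Big(1-\frac1B-M\Big)\preceq W\Big(M-\sum_{|H|=\tau}p(H)\Phi^H\Big)\preceq WM.$$
Both differences lie in $\mathcal C_R$, because
$$r\tau(\tau-1)+(r+1)\tau+1=r\tau^2+\tau+1=R.$$
As $\tau=BW$, rearranging gives $\frac{B+1}{B-1}M-1\in\mathcal C_R$. Finally, $\frac{B+1}{B-1}\le1+\varepsilon$ and $M\in\mathcal C_1$, so $(1+\varepsilon)x\in X(R)$. ∎

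**Corollary 2.1** *For fixed $\varepsilon>0$ and $a$, task (1) with $h\le2^{(\log N)^a}$ can be solved in quasi-polynomial time.*

**Corollary 2.2** *For fixed $\varepsilon>0$ and $h$, task (1) can be solved in time $N^{O(\log n)}$. It can be solved in polynomial time if $L$ is also fixed.*

Sections 1 and 2 apply equally to undirected networks. One lets paths traverse edges in either direction and indexes loads, capacities and lengths by edges.

## 3. Hardness of two strengthenings

One might hope to return a design supported by templates, at the price of using more than $h$ of them. We show that this is hard even for $h=L=2$, where Corollary 2.2 gives polynomial time.

The reduction is from Label Cover. An instance consists of a bipartite graph, edge weights summing to 1, an alphabet $\Sigma$, and a map $\varphi_g:\Sigma\to\Sigma$ for each edge $g=(u,v)$. A labelling satisfies $g$ if $\varphi_g$ sends the label of the left node $u$ to that of the right node $v$. The value of the instance is the largest weight that a labelling satisfies. For every constant $\gamma>0$, it is NP-hard to distinguish value 1 from value at most $(\log n_0)^{-\gamma}$, on instances of size $n_0$ with $|\Sigma|\le n_0$ [14, Corollary 1.4].

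**Theorem 3.1** *Fix $a\ge1$ and let $h'=\lceil2^{(\log N)^a}\rceil$. Given an instance and a number $C>0$, it is NP-hard to distinguish*
$$\mathrm{OPT}_2\le C\qquad\text{from}\qquad\mathrm{OPT}_{h'}\ge\tfrac{10}9C.$$
*This holds for directed networks with one sink in which every origin-destination path has two arcs.*

**Proof:** Take a Label Cover instance with soundness $\zeta=(\log n_0)^{-8a-1}$, and a prime $p$ with $24|\Sigma|\le p\le48|\Sigma|$. Give each left node $u$ its own copy of the plane $\mathbb F_p^2$. Assign distinct slopes to the elements of $\Sigma\times\{1,2\}$, and keep only the lines with these slopes. Each such line $e$ thus has a label $\operatorname{lab}(e)\in\Sigma$ and a colour in $\{1,2\}$.

Every point is an origin, and all origins share one sink. Every line has a node, reached by a free arc from each of its points. This node is joined to the sink by an arc, also called $e$. In the plane of $u$, the cost of $e$ is the total weight of the edges at $u$.

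The demand polytope has auxiliary variables $\theta_v\ge0$ for the right nodes, and $z_{g,e}\ge0$ for each edge $g=(u,v)$ and each line $e$ in the plane of $u$. Call $\varphi_g(\operatorname{lab}(e))$ the *class* of $(g,e)$. We require $\sum_v\theta_v\le1$. For each $v$ and each class, the variables $z_{g,e}$ of that class with $g$ incident to $v$ must sum to at most $\theta_v$. Finally, put
$$z_e=\sum_gz_{g,e},\qquad d_j=\sum_{e\ni j}z_e,\qquad C=\tfrac34p^2.$$
Note that $\sum_ez_e\le|\Sigma|$, and that $N$ is polynomial in $n_0$.

First suppose that a labelling satisfies every edge. In the plane of $u$, select the $2p$ lines that carry the label of $u$. Each point lies on one selected line of each colour. Template $i\in\{1,2\}$ sends $2/3$ of the point's demand through the line of colour $i$, and $1/3$ through the other.

At each right node $v$, all pairs $(g,e)$ with $e$ selected have the same class. Hence the $z_e$ of all selected lines sum to at most 1. Use the template $i$ for which the selected lines of colour $i$ have total at most $1/2$. Distinct lines share at most one point, so $\sum_{j\in e}d_j\le pz_e+|\Sigma|$. Every selected line therefore carries at most $p/3+|\Sigma|$, and
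$$\mathrm{OPT}_2\le2p\,(p/3+|\Sigma|)\le C.$$

Now suppose that the value is at most $\zeta$, and that some $x\in X_{h'}$ costs less than $\frac{10}9C=\frac56p^2$. We may assume $x>0$. Let $x(u)$ be the total capacity of the lines in the plane of $u$. Call an edge $(u,v)$ *cheap* if $x(u)\le\frac9{10}p^2$. By Markov's inequality, the cheap edges have weight at least $2/27$.

For each right node $v$ whose cheap edges have positive weight, define a distribution $\mu_v$ on pairs $(g,e)$. Choose a cheap edge $g=(u,v)$ in proportion to its weight, and then a line $e$ of the plane of $u$ with probability $x_e/x(u)$.

For some $v$, every class has probability at most $14\zeta$ under $\mu_v$. Otherwise, label each $v$ by its most probable class, and each $u$ by the label of a line drawn with probability $x_e/x(u)$. The expected weight satisfied would be at least $14\zeta\cdot2/27>\zeta$. Fix such a node $v$.

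Let $\mathbf 1_e$ be the demand equal to 1 on the points of $e$ and 0 elsewhere. It belongs to $\mathcal D$ for every line that $\mu_v$ can draw. Put $A_e(y)=f_e(y,\mathbf 1_e)/x_e$. For every template $y$, the numbers $f_e(y,\mathbf 1_e)$ sum to $p^2$ over the lines of one plane. Hence
$$\mathbb E_{(g,e)\sim\mu_v}A_e(y)\ge10/9. \tag{15}$$

Apply Lemma 1.3 to the $h'$ templates supporting $x$, with $F=E$ and $\eta=1/20$. Let $y^S$ be the resulting mixtures. Draw $(g_0,e_0),\dots,(g_r,e_r)$ independently from $\mu_v$, put $U=(e_0,\dots,e_r)$, and consider
$$A=\frac1{r+1}\sum_{t=0}^rA_{e_t}(y^{U_{-t}}).$$
Independence and (15) give $\mathbb EA\ge10/9$, while (5) gives $A\le W$.

With probability at least $1-14r^2\zeta$, the sampled classes are distinct. In that case $\sum_t\mathbf 1_{e_t}\in\mathcal D$, as is seen by setting $\theta_v=1$ and every $z_{g_t,e_t}=1$. Applying (6) to this demand gives $A\le21/20$. Thus
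$$\frac{10}9\le\frac{21}{20}+14Wr^2\zeta .$$
But $Wr^2=O(\log^8h')=O(\log^{8a}n_0)$, so the last term tends to zero. This is a contradiction for large $n_0$. ∎

El Housni and Goyal [15] gave robust linear programs on which polynomially many static policies improve little on one. Theorem 3.1 is a computational obstruction: it applies to the search for savings that two templates do achieve.

We turn to the running time. We use the Exponential Time Hypothesis (ETH) through its consequence that 3-SAT with $p$ clauses cannot be decided in time $2^{o(p)}$ [18]. We also use Dinur's PCP theorem [13]. For some constants $0<\beta<1$ and $\gamma$, it transforms such a formula in polynomial time into a 3-CNF formula with $p'=O(p\log^\gamma p)$ clauses. Satisfiability is preserved, and in the unsatisfiable case every assignment violates at least $\beta p'$ clauses.

The network of parallel paths below, and the idea of passing from congestion to costs by repeated calls, come from Al-Najjar, Ben-Ameur and Leguay [2]. Grouping clauses into blocks of square-root size is as in [1].

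**Theorem 3.2** *Assume ETH. There are constants $\varepsilon_0>0$ and $a$ such that no algorithm solves task (1) on directed networks, with $\varepsilon=\varepsilon_0$ and $h\le N$, in time*
$$N^{O(\log N/(\log\log N)^a)} .$$

**Proof:** Take $\beta$ rational and put $\varepsilon_0=\beta/24$. Divide the transformed formula into $k=\lceil\sqrt{p'}\rceil$ groups of at most $k$ clauses. An *item* of a group is an assignment to its variables that satisfies its clauses. Each group has at most $8^k$ items.

Pairwise consistent items extend to a full assignment. If the formula is unsatisfiable, this assignment fails on at least $\beta p'/k\ge\beta k/4$ groups. In that case, any set of pairwise consistent items misses at least $k'=\lceil\beta k/4\rceil$ groups.

Join two nodes $s,t$ by $k$ internally disjoint directed paths. The path of a group has $2^k$ auxiliary arcs, followed by one arc for each of its items. The ends of the arc of item $v$ form a pair with demand $d_v$. The pair $(s,t)$ has demand $d_0$. Define $\mathcal D$ by
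$$0\le d_0\le k'/2,\qquad0\le d_v\le1,\qquad d_v+d_{v'}\le1\quad\text{for inconsistent }v,v'.$$
Put $h=2^k$, so that $h\le N\le2^{O(k)}$.

Suppose the formula is unsatisfiable. For any demand, the items with $d_v>1/2$ are pairwise consistent, so $k'$ paths contain none of them. Splitting $d_0$ evenly over these paths keeps all loads at most 1. One template for each set of $k'$ paths shows that $\mathbf 1\in X_h$.

Suppose the formula is satisfiable. Then some demand has $d_0=k'/2$ and gives demand 1 to an item on every path. Hence every $x\in X_{\rm dyn}$ has an entry of at least $1+k'/(2k)\ge1+3\varepsilon_0$.

We distinguish the two cases with an algorithm for (1), using Blackwell's averaging argument [9]. Start with $w^0=0\in\mathbb R^E$. In call $i$, use the positive part $w^{i-1}_+$ as the cost vector. Truncate the returned capacities at $k+1$, which no load exceeds, and round them up to multiples of $\varepsilon_0$. Call the result $x^i\in X_{\rm dyn}$, and put
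$$v^i=x^i-(1+2\varepsilon_0)\mathbf 1,\qquad w^i=w^{i-1}+v^i .$$
In the unsatisfiable case, $\mathbf 1\in X_h$ implies $w_+^{i-1}\cdot v^i\le0$. Therefore
$$\|w_+^i\|_2^2\le\|w_+^{i-1}+v^i\|_2^2\le\|w_+^{i-1}\|_2^2+m(k+2)^2 .$$
After $T=\lfloor m(k+2)^2/\varepsilon_0^2\rfloor+1$ calls, all entries of $w^T/T$ are less than $\varepsilon_0$. All entries of the average of the $x^i$ are then less than $1+3\varepsilon_0$. This cannot happen in the satisfiable case, because $X_{\rm dyn}$ is convex.

There are $2^{O(k)}$ calls, and each cost has $O(k)$ bits. With $a=\gamma+1$, the assumed algorithm would decide the original formula in time $2^{O(k^2/\log^ak)}=2^{o(p)}$, contradicting ETH. ∎

## 4. Conclusions and future research

On every instance, the cost of the best design with polynomially many routing templates can be matched, up to a fixed factor $1+\varepsilon$, by a dynamically routed design computed in quasi-polynomial time. In directed networks, and for small $\varepsilon$, ETH implies that the exponent of the running time must be nearly logarithmic. Requiring the output to be supported by polynomially many templates makes the task NP-hard already when the benchmark uses two.

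Three questions remain open here. For fixed $h$ and $\varepsilon$ on general networks, our design algorithm takes time $N^{O(\log n)}$, and we do not know whether polynomial time is possible. We also do not know whether the factor $1+\varepsilon$ can be removed for $h=2$. Finally, the levels required by our proofs are far too large for direct computation. Theorem 1.1(i) and the inclusion $X(R)\subseteq X_{\rm dyn}$ hold at every level, however, so it would be worthwhile to test how much the first levels save on practical networks.
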